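# An elementary proof of the breakdown theorem for deepest regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Deepest regression (DR) estimates a linear model by maximizing the regression depth. Van Aelst, Rousseeuw, Hubert and Struyf [8] showed that its addition breakdown value converges almost surely to 1/3 in any fixed dimension $p\ge 2$, for i.i.d. data with a strictly positive density and a linear conditional median. We give a short, self-contained proof of this theorem. One explicit tilting direction bounds the breakdown value from below in terms of the maximal depth, and two explicit directions bound it from above. The passage to the limit needs only the compactness of the sphere and the strong law of large numbers for Bernoulli variables. No empirical process theory, duality or earlier result on depth is used.

## 1 Introduction

Let $Z_n=\{z_i=(\mathbf x_i^t,y_i);\ i=1,\dots,n\}$ be a dataset in $\mathbb R^p$ with $p\ge2$, where repeated points are allowed. Put $\mathbf w_i=(\mathbf x_i^t,1)^t\in\mathbb R^p$. A fit $\boldsymbol\theta\in\mathbb R^p$ stands for the hyperplane $y=(\mathbf x^t,1)\boldsymbol\theta$ and has residuals $r_i(\boldsymbol\theta)=y_i-\mathbf w_i^t\boldsymbol\theta$. Rousseeuw and Hubert [6] proposed to rank fits as follows.

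**Definition 1.** *The regression depth of $\boldsymbol\theta$ in $Z_n$ is*

$$\operatorname{rdepth}(\boldsymbol\theta,Z_n)=\min_{\mathbf u,v}\big\{\#(r_i(\boldsymbol\theta)\ge0\text{ and }\mathbf x_i^t\mathbf u<v)+\#(r_i(\boldsymbol\theta)\le0\text{ and }\mathbf x_i^t\mathbf u>v)\big\},\tag{1}$$

*where $\mathbf u\in\mathbb R^{p-1}$ has unit length and $v\in\mathbb R$ differs from every $\mathbf x_i^t\mathbf u$.*

We work with the known equivalent form (see Mizera [4] and Zuo [10, Lemma 2.1])

$$\operatorname{rdepth}(\boldsymbol\theta,Z_n)=\min_{\mathbf a\in\mathbb R^p}\#\{i;\ r_i(\boldsymbol\theta)\,\mathbf w_i^t\mathbf a\ge0\}.\tag{2}$$

To verify it, note that the count in (1) is the count in (2) at $\mathbf a=(-\mathbf u^t,v)^t$. The positive multiples of these vectors are dense in $\mathbb R^p$. A small enough change of any $\mathbf a$ keeps the negative products negative, so it cannot increase the count. The two minima therefore agree.

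Two facts are immediate from (2). Adding observations never lowers the depth of a fit, and an observation with zero residual is counted in every direction $\mathbf a$.

In Section 2 we define the deepest regression and state the theorem of Van Aelst, Rousseeuw, Hubert and Struyf [8] on its breakdown value in a semiparametric linear model. Section 3 compares our argument with earlier ones. The proof is in the Appendix.

## 2 Definition and breakdown value of deepest regression

We call a fit *deepest* if it maximizes $\operatorname{rdepth}(\cdot,Z_n)$ over $\mathbb R^p$.

**Definition 2.** *Suppose that the $\mathbf w_i$ span $\mathbb R^p$. The deepest regression $DR(Z_n)$ is the average of those deepest fits that pass through $p$ observations with linearly independent $\mathbf w_i$.*

There are finitely many such fits, and as noted in [8] there is at least one. Indeed, take a deepest fit. If the $\mathbf w_i$ with zero residual do not span $\mathbb R^p$, move the fit along a line orthogonal to them, to the nearest point at which another residual vanishes. Every residual keeps its sign or becomes zero, so the depth does not decrease, while the span grows. After at most $p$ moves the span is $\mathbb R^p$.

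Write $Z_{n+m}$ for $Z_n$ together with $m$ arbitrary further points. Let $m_n^*$ be the least $m$ for which

$$\sup_{Z_{n+m}}\|DR(Z_{n+m})-DR(Z_n)\|=\infty .$$

The *addition breakdown value* is

$$\varepsilon_n^*(DR,Z_n)=\frac{m_n^*}{n+m_n^*}.$$

The model $\mathcal H$ of [8] is the class of distributions $H$ of $(\mathbf x^t,y)$ on $\mathbb R^p$ such that

$$H\text{ has a strictly positive density, and }\operatorname{med}_H(y\mid\mathbf x)=(\mathbf x^t,1)\tilde{\boldsymbol\theta}\text{ for some }\tilde{\boldsymbol\theta}\in\mathbb R^p.\tag{H}$$

No moments are assumed, and the error distribution may be asymmetric and may depend on $\mathbf x$.

**Theorem 1** (Van Aelst et al. [8]). *Let $p\ge2$, let $z_1,z_2,\dots$ be independent with common distribution $H\in\mathcal H$, and put $Z_n=\{z_1,\dots,z_n\}$. Then*

$$\varepsilon_n^*(DR,Z_n)\xrightarrow[n\to\infty]{a.s.}\frac13 .\tag{3}$$

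Equivalently, breakdown takes about $n/2$ added points. The three lemmas in the Appendix explain this number. A fit that is far away owes all but at most $p$ units of its depth to the added points (Lemma 1). More than $(n+p)/2$ copies of a leverage point force every deepest fit through that point (Lemma 2). The true fit has depth at least $n/2-o(n)$ (Lemma 3).

The proof uses only two properties of $H$: hyperplanes have probability zero, and given $\mathbf x$ the error is positive or negative with probability 1/2 each. Positivity of the density is thus not needed. The proof also applies unchanged if the average in Definition 2 is replaced by any convex combination of deepest fits.

## 3 Comparison with earlier proofs

The limit 1/3 was announced by Rousseeuw and Hubert [6, Theorem 8] and proved in [8]. Van Aelst and Rousseeuw [7] treated the population version. The general plan is to weigh the depth of the true parameter against the number of added points, and to cause breakdown with a point mass. It goes back to the work of Donoho and Gasko [2] on the Tukey median. We keep this plan and replace each of the three main steps of [8].

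*Boundedness.* In [8] the boundedness of the deep fits is deduced from an identity between convex hulls, which is stated without further argument. We substitute $\mathbf a=\boldsymbol\theta$ in (2). Every observation that is then counted satisfies $|\mathbf w_i^t\boldsymbol\theta|\le|y_i|$, and this bounds $\boldsymbol\theta$ directly.

*Breakdown.* In [8] the added point is chosen so that all hyperplanes through it and $p-1$ observations have large slope and intercept. The competing fits are handled with a depth bound from [6] and a perturbation of a tilting axis through the added point. We put the point beyond the range of the first regressor, where two explicit directions suffice and no perturbation is needed. The outcome is a single linear equation satisfied by all deepest fits, so it passes at once to their average.

*The limit.* In [8] the maximal depth is studied in dual space, by means of a Glivenko–Cantelli theorem for the Vapnik–Chervonenkis class of all wedges (Pollard [5]). Only a lower bound for the one fit $\tilde{\boldsymbol\theta}$ is needed. We obtain it from the ordinary strong law, applied to finitely many cones at a time.

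More recently, Zuo [11, Proposition 3.3] stated a formula for the breakdown value of data in general position in terms of their maximal depth. His argument is a geometric case analysis of nearly vertical hyperplanes that takes several pages, and to reach (3) it must still be combined with a limit theorem for the maximal depth. We neither use nor claim that formula.

Our devices have precedents. Testing a fit in the direction of its difference from another fit (here the zero fit) is related to the description of depth through absolute residuals by Carrizosa [1]. The same device is used for error bounds such as those of Gao [3]. Adding up two complementary counts is already done in [8]. The finite covering in Lemma 3 is the classical method of Wald [9].

## Appendix

We say that $Z_n$ is in *general position* if $n>p$ and no affine hyperplane of $\mathbb R^p$ contains more than $p$ observations. In that case any $p+1$ of the $\mathbf w_i$ span $\mathbb R^p$, since otherwise the corresponding observations would lie on a vertical hyperplane $(\mathbf x^t,1)\mathbf a=0$. In particular, DR is defined for $Z_n$ and for every $Z_{n+m}$. Nothing is assumed about the added points.

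**Lemma 1.** *If $Z_n$ is in general position and $k_n=\max_{\boldsymbol\theta}\operatorname{rdepth}(\boldsymbol\theta,Z_n)$, then $m_n^*\ge k_n-p$.*

**Proof.** Let $m<k_n-p$ and let $\boldsymbol\theta$ be a deepest fit of some $Z_{n+m}$. Its depth in $Z_{n+m}$ is at least $k_n>m+p$. Taking $\mathbf a=\boldsymbol\theta$ in (2), we find more than $p$ original observations with

$$(y_i-\mathbf w_i^t\boldsymbol\theta)\,\mathbf w_i^t\boldsymbol\theta\ge0,\qquad\text{and hence}\qquad|\mathbf w_i^t\boldsymbol\theta|\le|y_i| .$$

So $\boldsymbol\theta$ lies in one of the finitely many sets

$$\{\boldsymbol\eta\in\mathbb R^p;\ |\mathbf w_i^t\boldsymbol\eta|\le|y_i|\text{ for all }i\in J\},\qquad J\subset\{1,\dots,n\},\quad\#J=p+1 .$$

Each of these is bounded, because the $\mathbf w_i$ with $i\in J$ span $\mathbb R^p$. Thus one ball, depending only on $Z_n$, contains all deepest fits of all $Z_{n+m}$. By convexity it contains every $DR(Z_{n+m})$. ∎

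**Lemma 2.** *If $Z_n$ is in general position, then $m_n^*\le (n+p)/2+1$.*

**Proof.** Let $m$ be the least integer above $(n+p)/2$. Fix $c>\max_i x_{i1}$ and put $\mathbf x_0=(c+1,0,\dots,0)^t\in\mathbb R^{p-1}$ and $\mathbf w_0=(\mathbf x_0^t,1)^t$. Form $Z_{n+m}$ by adding $m$ copies of $(\mathbf x_0^t,y_0)$, where $y_0$ is arbitrary. Since $p\ge 2$, we can define $\mathbf a_1=(0,\dots,0,1)^t$ and $\mathbf a_2=(1,0,\dots,0,-c)^t$ in $\mathbb R^p$. They satisfy

$$\mathbf w_0^t\mathbf a_1=\mathbf w_0^t\mathbf a_2=1,\qquad \mathbf w_i^t\mathbf a_1>0>\mathbf w_i^t\mathbf a_2\quad(i=1,\dots,n).$$

Suppose that a fit $\boldsymbol\theta$ has residual $r_0\ne0$ at the added point. Use the two directions $-r_0\mathbf a_1$ and $-r_0\mathbf a_2$ in (2). Neither counts the added points, whose product is $-r_0^2$. An original observation is counted by exactly one of the two directions if its residual is nonzero, and by both otherwise. At most $p$ original residuals vanish, so the two counts sum to at most $n+p$. Hence

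$$\operatorname{rdepth}(\boldsymbol\theta,Z_{n+m})\le\frac{n+p}{2}<m .$$

The horizontal fit $y=y_0$ passes through the $m$ added points and so has depth at least $m$. Therefore every deepest fit satisfies $\mathbf w_0^t\boldsymbol\theta=y_0$. Averaging gives $\mathbf w_0^tDR(Z_{n+m})=y_0$, so $\|DR(Z_{n+m})\|\to\infty$ as $y_0\to\infty$. ∎

**Lemma 3.** *In the setting of Theorem 1, $\liminf_n\operatorname{rdepth}(\tilde{\boldsymbol\theta},Z_n)/n\ge1/2$ almost surely.*

**Proof.** The vectors $\mathbf q_i=r_i(\tilde{\boldsymbol\theta})\mathbf w_i$ are i.i.d. By (2),

$$\operatorname{rdepth}(\tilde{\boldsymbol\theta},Z_n)=\min_{\|\mathbf b\|=1}\#\{i\le n;\ \mathbf q_i^t\mathbf b\ge0\}.$$

Let $\mathbf a$ be a unit vector. By (H) we have $\mathbf w_1^t\mathbf a\neq0$ almost surely, and given $\mathbf x_1$ the residual $r_1(\tilde{\boldsymbol\theta})$ is positive or negative with probability 1/2 each. Hence $P(\mathbf q_1^t\mathbf a>0)=1/2$.

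Fix $\delta>0$. As $\rho\downarrow0$, the cones $\{\mathbf q;\ \mathbf q^t\mathbf a>\rho\|\mathbf q\|\}$ increase to the halfspace $\{\mathbf q;\ \mathbf q^t\mathbf a>0\}$. So for some $\rho_{\mathbf a}>0$ the corresponding cone $C_{\mathbf a}$ satisfies $P(\mathbf q_1\in C_{\mathbf a})>1/2-\delta$. If $\|\mathbf b-\mathbf a\|<\rho_{\mathbf a}$ and $\mathbf q\in C_{\mathbf a}$, then

$$\mathbf q^t\mathbf b\ge\mathbf q^t\mathbf a-\rho_{\mathbf a}\|\mathbf q\|>0 .$$

By compactness, there is a finite set $A$ of unit vectors such that the open balls with centers $\mathbf a\in A$ and radii $\rho_{\mathbf a}$ cover the unit sphere. Consequently,

$$\frac{\operatorname{rdepth}(\tilde{\boldsymbol\theta},Z_n)}{n}\ \ge\ \min_{\mathbf a\in A}\frac{\#\{i\le n;\ \mathbf q_i\in C_{\mathbf a}\}}{n}.$$

By the strong law of large numbers, the right side converges almost surely to a limit above $1/2-\delta$. Letting $\delta$ tend to zero along a sequence proves the lemma. ∎

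**Proof of Theorem 1.** Since $H$ has a density, each observation almost surely avoids the affine hull of any $p$ others. So with probability one, $Z_n$ is in general position for all $n>p$. Lemmas 1 and 2 then give

$$\operatorname{rdepth}(\tilde{\boldsymbol\theta},Z_n)-p\ \le\ m_n^*\ \le\ \frac{n+p}{2}+1 .$$

By Lemma 3, $m_n^*/n\to1/2$ almost surely. Therefore

$$\varepsilon_n^*(DR,Z_n)=\frac{m_n^*/n}{1+m_n^*/n}\xrightarrow[n\to\infty]{a.s.}\frac13 .\qquad∎$$
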